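# A Minimizer Selection Analysis for Riemannian Non-monotone Line-search Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-monotone line searches relax the Armijo inequality by a term $\nu_k$, and their complexity theory allows $\sum\nu_k=\infty$. We ask how this freedom affects the limit of the gradient iterates when the minimizers form a non-degenerate manifold. For slowly varying terms and an explicit range of line-search parameters, summability is the exact threshold. Small summable terms barely move the limit of the monotone method. Non-summable terms, however small, carry the iterates along the minimizers to an attractor of an explicit vector field. One part of this field decreases the largest Hessian eigenvalue, and the other comes from the retraction. The field is a gradient for every cost function if and only if the retraction curves osculate the geodesics of a conformally equivalent metric. Every other retraction, including the QR retraction, admits a cost function on which the iterates circulate forever.

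*Keywords:* Riemannian optimization; Non-monotone line search; Retraction; Implicit bias.

## 1. Introduction

Consider the problem

$$\min_{x\in M}F(x),\tag{1.1}$$

where $F$ is a smooth function on a Riemannian manifold $M$. In many instances, such as invariant subspace computation on the Stiefel manifold, the minimizers form a submanifold $S$. A bound on the gradient norm then says nothing about which minimizer is computed.

We study the line search of Sachs and Sachs [1] and Grapiglia and Sachs [2, 3], in the Riemannian form given by Oviedo [4]. It adds a term $\nu_k\ge0$ to the Armijo inequality and tries a larger step-size at each new iteration. Extending [5], Oviedo proves an $\mathcal O(\varepsilon^{-2})$ bound and $\nabla F(x_k)\to0$ for summable terms. He also proves an $\mathcal O(\varepsilon^{-4})$ bound for terms proportional to $1/k$, and $\liminf\|\nabla F(x_k)\|=0$ whenever $\nu_k\to0$. In these results the retraction affects only the constants. Convergence of the iterates under the Kurdyka–Łojasiewicz property is studied in [6, 7] for the Zhang–Hager and Grippo rules.

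Selection of minimizers has been analyzed for other step-size rules in Euclidean space. Arora, Li and Panigrahi [8] showed that normalized gradient descent, with small steps and a little injected noise, follows the field $-\frac14\nabla_S\log\lambda_1$, where $\lambda_1$ is the largest Hessian eigenvalue. Caporali, Altschuler and Hanin [9] obtain a deterministic drift in the same direction for a Polyak-type step-size. See also [10] for normalized steps and [11, 12] for constant steps. For non-monotone line searches, Galli et al. [13] bound the step-sizes from below and observe numerically that $\lambda_1$ decreases. We know of no selection theorem for a non-monotone line search, whose step-size is a discontinuous function of the whole history.

In this paper we prove such a theorem for the unmodified method with steepest descent directions, over an infinite horizon and in any codimension. The iterates move along $S$ with the field

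$$V=-\tfrac14\nabla_S\log\lambda+\tfrac12A(e)^{\tan},\tag{1.2}$$

on a time scale comparable to $\sum\nu_k$. Here $(\lambda,e)$ is an eigenpair of the Hessian, the largest one for most starting points near $S$, and $A$ is the acceleration of the retraction. The first term is the field of [8]. The second has no counterpart in [8–13], and it can change the limit or destroy it. We determine exactly which retractions always give a gradient field.

Section 2 describes the algorithm. Section 3 finds its exact local rate and its one-step drift. Section 4 shows that the gradient aligns with one eigenspace. Section 5 proves the selection theorem, Section 6 classifies the retractions, and Section 7 concludes.

## 2. Non-monotone line-search algorithm

The manifold $M$, the function $F$ and the retraction $R$ are of class $C^\infty$. The map $R_x$ is defined at least for $\|v\|\le\varphi(x)$, where $\varphi:M\to(0,\infty]$ is continuous.

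**Algorithm 1** ([4], with steepest descent directions)

**Require:** $x_0\in M$, $\alpha_0>0$, $\delta,c\in(0,1)$, a non-increasing sequence $\nu_k\ge0$, $k:=0$.

1. Set $g_k=\nabla F(x_k)$, and stop if $g_k=0$.
2. Find the least integer $l_k\ge0$ for which $\tau_k=\alpha_k\delta^{l_k}$ satisfies $\tau_k\|g_k\|\le\varphi(x_k)$ and
$$F(R_{x_k}(-\tau_kg_k))\le F(x_k)+\nu_k-c\tau_k\|g_k\|^2.\tag{2.1}$$
3. Set $x_{k+1}=R_{x_k}(-\tau_kg_k)$ and $\alpha_{k+1}=\tau_k/\delta$, increase $k$, and return to Step 1.

We call $k$ a *backtracking index* if $l_k\ge1$. In that case the trial value $\tau_k/\delta$ was rejected and $\tau_k\le\tau_{k-1}$. Otherwise $\tau_k=\tau_{k-1}/\delta$. Put $\sigma=(1-c)\delta$.

We use the following assumptions, of which **A1** is in force throughout.

- **A1** [Manifold of minimizers]. $S\subset M$ is an embedded submanifold of positive codimension on which $F=F_*$ and $\nabla F=0$. For $y\in S$, the Hessian $H_y$ is positive definite on the normal space $N_y$.
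- **A2** [Slowly varying terms]. $\nu_k>0$, $\nu_k\to0$ and $\nu_{k+1}/\nu_k\to1$.

For example, $\nu_k=(k+1)^{-\theta}$ satisfies **A2** for every $\theta>0$. Any open subset of $S$ again satisfies **A1**.

The *acceleration* of $R$ is the quadratic map $A_x(v)=\frac{D}{dt}\frac{d}{dt}R_x(tv)\big|_{t=0}$, and $R$ is of second order if $A=0$ [14]. We call $R$ *conformally second order*, with potential $\psi\in C^\infty(M)$, if

$$A_x(v)-\|v\|^2\nabla\psi(x)\ \text{ is a multiple of }v\quad\text{for all }(x,v).\tag{2.2}$$

Equivalently, the curves $t\mapsto R_x(tv)$ have zero geodesic curvature at $t=0$ in the metric $\mathrm e^{2\psi}\langle\cdot,\cdot\rangle$. In differential geometry this relation is known as compatibility of a projective and a conformal structure [15].

A *branch* is a continuous function $\lambda$ on $S$ such that $\lambda(y)$ is a positive eigenvalue of $H_y$ of constant multiplicity. A branch and its eigenprojector $P_y$ are smooth. The branch is *regular* if the component $A_y(e)^{\tan}$ of $A_y(e)$ in $T_yS$ is the same for all unit eigenvectors $e$ belonging to $\lambda(y)$. Formula (1.2) then defines a vector field $V_\lambda$ on $S$. Simple branches are regular. Under (2.2) every branch is regular, and

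$$V_\lambda=-\tfrac14\nabla_S\log(\mathrm e^{-2\psi}\lambda).\tag{2.3}$$

To compare vectors at different points, embed $M$ isometrically in some $\mathbb R^d$, and extend operators on $N_y$ by zero to $\mathbb R^d$. A point near $S$ is written $x=\exp_y\xi$ with $\xi\in N_y$. For compact $K\subset S$, let $U(K,r)$ be the set of such points with $y\in K$ and $\|\xi\|\le r$. Since $y$ is critical, Taylor's formula gives, uniformly for $y\in K$ and small $\xi$ and $v\in T_xM$,

$$g:=\nabla F(x)=H_y\xi+O(\|\xi\|^2),\qquad F(x)-F_*\asymp\|g\|^2\asymp\|\xi\|^2,\tag{2.4}$$

$$\nabla F(R_x(v))=g+H_yv+O\big((\|g\|+\|v\|)\|v\|\big),\tag{2.5}$$

$$F(R_x(v))=F(x)+\langle g,v\rangle+\tfrac12\langle v,H_yv\rangle+O\big((\|g\|+\|v\|)\|v\|^2\big).\tag{2.6}$$

Here $\asymp$ means that the ratio lies between two positive constants. For an iterate near $S$, let $y_k\in S$ be its base point, and put

$$f_k=F(x_k)-F_*,\qquad \gamma_k=\|g_k\|,\qquad e_k=g_k/\gamma_k,\qquad h_k=\tau_k^2\gamma_k^2 .$$

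By (2.4), $e_k$ is within $O(\gamma_k)$ of $N_{y_k}$.

A run *settles* on $S$ if it is infinite, $\tau_k\gamma_k\to0$, and its distance to some compact subset of $S$ tends to zero. An interval of indices $[a,b]$, possibly infinite, is an *$r$-segment over $K$* if $a$ is a backtracking index and every $k$ in the interval satisfies $x_k\in U(K,r)$ and $\tau_k\gamma_k\le r$.

## 3. Rate and drift analysis

The first lemma shows that the algorithm uses a fixed fraction of the non-monotonicity it is allowed. Call $y\in S$ *non-resonant* if $I-tH_y$ is invertible for every $t\in\alpha_0\delta^{\mathbb Z}$. This is an open condition on $y$.

**Lemma 1.** *Let $K\subset S$ be compact. There are $r_1>0$ and $B>1$ such that the following hold on every $r_1$-segment $[a,b]$ over $K$.*

*(a) $\tau_k\ge1/B$ and $f_{k+1}\le(1-1/B)f_k+\nu_k$.*

*(b) Suppose that $\sigma>1/2$, or that all points of $K$ are non-resonant. Then $\gamma_{k+1}>0$ and $\nu_{k+1}\le B\gamma_{k+1}^2$. Moreover, $\tau_k\le B$ for $k>a$.*

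*Proof.* Let the positive eigenvalues over $K$ lie in $[m,L]$, and take $r=r_1$ small. At a backtracking index $i$, the trial step with $t=\tau_i/\delta$ has length at most $r/\delta$, so it was rejected because of (2.1). By (2.6),

$$\tfrac12t^2\gamma_i^2\big(\langle e_i,H_{y_i}e_i\rangle+O(r)\big)>\nu_i+(1-c)t\gamma_i^2 .$$

Hence

$$\tau_i\big(\langle e_i,H_{y_i}e_i\rangle+O(r)\big)>2\sigma,\qquad \tau_i^2\gamma_i^2\ge\delta^2\nu_i/L.\tag{3.1}$$

The first inequality is the usual step-size bound; compare [13]. Step-sizes increase between backtracking indices, so $\tau_k\ge\sigma/L$ on the segment. Now (2.1) and (2.4) give (a).

For (b), let $a<k\le b+1$, and let $i<k$ be the last backtracking index before $k$. We claim that $\gamma_k\ge\kappa\tau_i\gamma_i$ for a constant $\kappa>0$. By (2.5), $\gamma_{j+1}\ge(m-O(r))\tau_j\gamma_j-\gamma_j$. Therefore

$$\tau_j\ge4/m\quad\Longrightarrow\quad\gamma_{j+1}\ge\tfrac m2\tau_j\gamma_j\ge\gamma_j.\tag{3.2}$$

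This proves the claim when $\tau_i\ge4/m$.

Otherwise, let $n$ be the number of $j\in[i,k)$ with $\tau_j<4/m$. Since $\tau_j=\tau_i\delta^{i-j}$, the number $n$ is bounded by a constant, and $\gamma_k\ge\gamma_{i+n}$ by (3.2). From (2.5),

$$g_{i+n}=\prod_{j=i}^{i+n-1}(I-\tau_jH_{y_i})\,g_i+O(\gamma_i^2).$$

In the non-resonant case the factors have uniformly bounded inverses, and the claim follows.

If $\sigma>1/2$, let $\Pi$ project onto the eigenspaces of $\tau_iH_{y_i}$ with eigenvalue at least $\sigma+\frac12$. By (3.1),

$$2\sigma-O(r)\le\sigma+\tfrac12+(4L/m)\|\Pi e_i\|^2,$$

so $\|\Pi e_i\|$ is bounded below. On the range of $\Pi$, each factor multiplies norms by at least $\sigma-\frac12$. The claim follows again.

The claim, (3.1) and $\nu_k\le\nu_i$ give $\gamma_k>0$ and $\nu_k=O(\gamma_k^2)$. Finally, for $k\le b$, (2.1) and (2.6) give $\frac m4\tau_k^2\gamma_k^2\le\nu_k+\tau_k\gamma_k^2$, which bounds $\tau_k$. □

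Iterating part (a) yields, for $i\le k$ in a segment,

$$f_k\le f_i+B\nu_i.\tag{3.3}$$

Under **A2** we have $\nu_j/\nu_k=O\big((1-1/B)^{-(k-j)/2}\big)$ for $j\le k$. Hence also

$$f_k\le(1-1/B)^{k-a}f_a+C_\nu\nu_k,\tag{3.4}$$

where $C_\nu$ is independent of $a$ and unchanged when $\{\nu_k\}$ is multiplied by a constant.

**Lemma 2.** *Let $\sigma>1/2$, $C\ge B$ and $0<r\le r_1$. There is $\rho>0$ with the following property. Let $a$ be a backtracking index with $x_a\in U(K,\rho)$, $\tau_a\le C$ and $\nu_a\le\gamma_a^2$. Then, as long as $y_k$ remains in $K$, the run does not stop, $[a,k]$ is an $r$-segment, $\tau_k\le C$ and $\nu_k\le C\gamma_k^2$.*

*Proof.* The assertion holds for $k=a$ if $\rho$ is small. If it holds up to $k$, then $\gamma_k=O(\rho)$ by (3.3), and $\gamma_{k+1}>0$ by Lemma 1(b). Thus $x_{k+1}$ is within $O(\rho)$ of $y_k$, and $\tau_{k+1}\gamma_{k+1}\le C\gamma_{k+1}/\delta=O(\rho)$. These constants do not depend on $k$. For small $\rho$, the interval $[a,k+1]$ is therefore an $r$-segment whenever $y_{k+1}\in K$. Lemma 1(b) completes the induction. □

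**Theorem 1.** *Suppose that **A2** holds and that the run settles on $S$. Suppose also that $\sigma>1/2$, or that all cluster points are non-resonant. Then, for large $k$,*

$$\tau_k\asymp1,\qquad F(x_k)-F_*\asymp\|\nabla F(x_k)\|^2\asymp h_k\asymp\nu_k .$$

*Proof.* Any settling run has infinitely many backtracking indices. Otherwise $\tau_k\to\infty$, and (3.2) contradicts $\gamma_k\to0$. Hence a tail of the run is an $r_1$-segment over a small compact neighborhood in $S$ of the cluster set. Apply Lemma 1 and (3.4), whose first term is $o(\nu_k)$. □

**Remark 1.** For $\nu_k=(k+1)^{-\theta}$, each such run first reaches $\|\nabla F\|\le\varepsilon$ after $\Theta(\varepsilon^{-2/\theta})$ iterations. This holds even at an isolated non-degenerate minimizer, where the monotone method converges linearly.

To follow the motion along $S$, we extend functions on $S$ to approximate first integrals of the gradient flow. This is an explicit version of a device used in [8, 16, 17].

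Given $u\in C^\infty(S)$, define symmetric operators $T_y$ and $Q_y$ on $N_y$ by

$$\langle T_y\xi,\xi\rangle=\nabla^3F(y)(\nabla_Su,\xi,\xi),\qquad Q_y=-\int_0^\infty \mathrm e^{-tH_y}T_y\mathrm e^{-tH_y}\,dt .$$

Then $H_yQ_y+Q_yH_y=-T_y$. The tensor $\nabla^3F(y)$ is symmetric, by the Ricci identity and $\nabla F(y)=0$. Set

$$\tilde u(\exp_y\xi)=u(y)+\tfrac12\langle Q_y\xi,\xi\rangle,\qquad u_k=\tilde u(x_k)=u(y_k)+O(\gamma_k^2).$$

**Lemma 3.** *On an $r_1$-segment over $K$ with $\tau_k\le C$,*

$$u_{k+1}-u_k=\tfrac12h_k\big(\langle Q_{y_k}e_k,e_k\rangle+\langle\nabla_Su(y_k),A_{x_k}(e_k)\rangle+O(\gamma_k)\big),\tag{3.5}$$

$$\|y_{k+1}-y_k\|=O(\gamma_k^2).\tag{3.6}$$

*If $\lambda$ is a regular branch and $p_k=\|P_{y_k}e_k\|$, then*

$$u_{k+1}-u_k=h_k\Big(\langle\nabla_Su,V_\lambda\rangle(y_k)+O\big(\gamma_k+\sqrt{1-p_k}\,\big)\Big).\tag{3.7}$$

*Proof.* On $S$ we have $\nabla\tilde u=\nabla_Su$, and the Hessian form of $\tilde u$ on $N_y$ is given by $Q_y$. Let $G(t)=\langle\nabla\tilde u,\nabla F\rangle(\exp_yt\xi)$. Then $G(0)=0$, $G'(0)=\langle\nabla_Su,H_y\xi\rangle=0$, and

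$$G''(0)=2\langle Q_y\xi,H_y\xi\rangle+\langle T_y\xi,\xi\rangle=0 .$$

Thus $\langle\nabla\tilde u(x_k),g_k\rangle=O(\gamma_k^3)$. Now insert $v=-\tau_kg_k$ into

$$\tilde u(R_x(v))=\tilde u(x)+\langle\nabla\tilde u,v\rangle+\tfrac12\nabla^2\tilde u(v,v)+\tfrac12\langle\nabla\tilde u,A_x(v)\rangle+O(\|v\|^3).$$

This proves (3.5). Applying it to the coordinate functions of $\mathbb R^d$, and using $\gamma_{k+1}=O(\gamma_k)$, gives (3.6).

Let $e$ be a unit eigenvector field for $\lambda$ along a curve in $S$ with velocity $w$. Differentiating $\lambda=\langle e,He\rangle$ gives $d\lambda(w)=\nabla^3F(w,e,e)$. Hence

$$\langle Q_ye,e\rangle=-\frac{\langle T_ye,e\rangle}{2\lambda}=-\tfrac12\langle\nabla_Su,\nabla_S\log\lambda\rangle .$$

Since $e_k$ is at distance $\sqrt{2(1-p_k)}$ from a unit eigenvector, (3.7) follows. □

**Theorem 2.** *Assume the hypotheses of Theorem 1.*

*(a) If $\sum\nu_k<\infty$, then $\{x_k\}$ converges, for every retraction.*

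*(b) If $\sum\nu_k=\infty$, $R$ is of second order and $x_k\to x_*$, then there is no $w\in T_{x_*}S$ for which $\nabla^3F(x_*)(w,\cdot,\cdot)$ is negative definite on $N_{x_*}$.*

*Proof.* Part (a) follows from (3.6) and Theorem 1. For (b), suppose that such a $w$ exists, and choose $u$ with $\nabla_Su(x_*)=w$. Then $Q_{x_*}$ is positive definite on $N_{x_*}$. By (3.5), $u_{k+1}-u_k\ge\kappa\nu_k$ for some $\kappa>0$ and all large $k$. This is impossible, because $u_k$ converges. □

Thus non-summable terms impose a third-order condition on the limit. To identify the limit we need the direction of the gradient.

## 4. Alignment analysis

In this section and the next we assume

- **A3** [Line-search parameters]. $\sigma=(1-c)\delta>1/\sqrt2$.

For example, **A3** holds for $(\delta,c)=(0.75,10^{-4})$ and for $(\delta,c)=(0.8,0.1)$.

We first treat a linear model. Let $D$ be a symmetric matrix with spectrum in $(0,1]$, let $P$ project onto its eigenspace for the eigenvalue $1$, and put

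$$q(z,s)=s\langle z,Dz\rangle-2(1-c)\|z\|^2 .$$

A *model orbit* on an integer interval $J$ consists of vectors $z_k$, numbers $s_k$ and a set $\mathcal B\subset J$ with these properties:

- The sequence $\{z_k\}$ is bounded, and $z_{k+1}=(I-s_kD)z_k$.
- The $s_k$ take finitely many values, all at least $2\sigma$, whose ratios are powers of $\delta$.
- If $k\notin\mathcal B$, then $s_k=s_{k-1}/\delta$. If $k\in\mathcal B$, then $s_k\le s_{k-1}$ and $q(z_k,s_k/\delta)\ge0$.

Conditions involving an index outside $J$ are omitted. The orbit has *constant slack* $\hat\nu\ge0$ if, in addition,

$$s_k\,q(z_k,s_k)\le\hat\nu\quad(k\in J),\qquad (s_k/\delta)\,q(z_k,s_k/\delta)\ge\hat\nu\quad(k\in\mathcal B).\tag{4.1}$$

**Lemma 4.** *(a) A model orbit on $[0,\infty)$ with $Pz_0\ne0$ satisfies $\limsup\|Pz_k\|/\|z_k\|>1/2$.*

*(b) A model orbit on $(-\infty,0]$ with constant slack and $\inf\|Pz_k\|>0$ satisfies $z_k=Pz_k$ for all $k$.*

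*Proof.* Put $\mu_0=1/\sigma-1$. By **A3**, $\sigma-\mu_0>1/4$. Call an eigenvalue $\mu$ of $D$ *low* if $\mu\le\mu_0$, and *intermediate* if $\mu_0<\mu<1$. For intermediate $\mu$ and $s\ge2\sigma$ we have $|1-s\mu|<s-1$. Since $\|Pz_{k+1}\|=(s_k-1)\|Pz_k\|$, the ratio of each intermediate component to $\|Pz_k\|$ contracts by a uniform factor at every step.

Let $\mathcal B_2=\{k\in\mathcal B:s_k\le2\}$. Going backwards from an index with $s_k\le2$, one reaches $\mathcal B_2$ or the beginning of $J$ in a bounded number of steps.

(a) If $s_k>2$ for all large $k$, then $\|Pz_k\|$ is unbounded. Hence $\mathcal B_2$ is infinite. For $k\in\mathcal B_2$, the inequality $q(z_k,s_k/\delta)\ge0$ gives

$$\sigma\|z_k\|^2\le\langle z_k,Dz_k\rangle\le(1+o(1))\|Pz_k\|^2+\mu_0\|z_k\|^2 .$$

This proves (a).

(b) The ratios of the intermediate components to $\|Pz_k\|$ are bounded as $k\to-\infty$, so these components vanish. The set $\mathcal B_2$ is unbounded below, since otherwise $Pz_k\to0$ as $k\to-\infty$.

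We claim that $s_k<2/\mu_0$ for every $k$. If not, choose $j<k$ with $j\in\mathcal B_2$, $s_k\ge2/\mu_0$ and $k-j$ minimal. Then $s_i<2/\mu_0$ for $j\le i<k$. Hence no low component of $z_k$ is larger in norm than the corresponding component of $z_j$.

Next we compare the top components. By minimality, $\mathcal B_2$ does not meet $(j,k)$. The values $s_i\le2$ with $j\le i<k$ therefore form an initial string $s_j,s_j/\delta,\dots$, without repetitions. Write $s_k=s_j\delta^{-n}$. Step-sizes rise by at most one factor $1/\delta$ at a time, so each value $s_j\delta^{-l}$ with $0\le l<n$ occurs in $[j,k)$. All remaining factors $s_i-1$ exceed $1$. Since $l\mapsto\log(s_j\delta^{-l}-1)$ is concave,

$$\frac{\|Pz_k\|}{\|Pz_j\|}\ge\prod_{l=0}^{n-1}(s_j\delta^{-l}-1)\ge\big[(s_j-1)(\delta s_k-1)\big]^{n/2}.$$

Now $\delta s_k\ge2\sigma^2/(1-\sigma)>1/(1-\sigma)$. The bracket thus exceeds $(2\sigma-1)\sigma/(1-\sigma)$, which is greater than $1$ by **A3**. So $\|Pz_k\|\ge\|Pz_j\|$.

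Put $t=s_j/\delta$, so that $t\le2/\delta<s_k$. In the form $q(\cdot,t)$, the top eigenspace has coefficient $(s_j-2\sigma)/\delta\ge0$. Each low eigenspace has coefficient at most $2(\mu_0-\sigma)/\delta<0$. The two comparisons therefore give

$$q(z_k,s_k)>q(z_k,t)\ge q(z_j,t)\ge\hat\nu/t\ge\hat\nu/s_k,$$

which contradicts (4.1). This proves the claim.

The low components consequently contract by a uniform factor at every step. They are bounded as $k\to-\infty$, so they vanish. □

We now transfer this to Algorithm 1. For a branch $\lambda$, keep the notation $p_k=\|P_{y_k}e_k\|$. Let $p_k^>$ be the norm of the component of $e_k$ in the eigenspaces with eigenvalue greater than $\lambda(y_k)$.

**Lemma 5.** *Fix $K$, a branch $\lambda$, $C\ge1$ and $\eta\in(0,\frac12]$. Consider $r$-segments over $K$, of arbitrary runs, on which*

$$\tau_k\le C,\qquad\nu_k\le C\gamma_k^2,\qquad p_k^>\le r.\tag{4.2}$$

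*(a) There is $\eta'>0$ such that, for all small $r$, the inequality $p_i\ge\eta$ implies $p_k\ge\eta'$ at all later indices of the segment.*

*(b) Let $\beta>0$ and let $r$ be small enough. Then $p_k\ge1-\beta$ whenever all indices $i\in[k-1/r,k]$ belong to the segment and satisfy $p_i\ge\eta$, $\gamma_i^2\le C\nu_i$ and $\nu_{i+1}\ge(1-r)\nu_i$.*

*Proof.* The step-sizes are bounded above and below, so each index lies a bounded number of steps after a backtracking index of the segment. By (3.1) and (4.2), $\tau_k\lambda(y_k)\ge2\sigma-O(r)$ throughout.

Take segments with $r\to0$, each with a marked index, which we relabel $0$. The quotients $\gamma_k/\gamma_0$ are uniformly bounded for $k\ge0$, by (3.3) and (4.2). Pass to a diagonal subsequence along which $y_0\to y$, $g_k/\gamma_0\to z_k$, $\tau_k\lambda(y)\to s_k$, and each index has a fixed backtracking status.

The $z_k$ lie in the sum of the eigenspaces of $H_y$ with eigenvalue in $(0,\lambda(y)]$. By (2.5) and (2.6), they form a model orbit there with $D=H_y/\lambda(y)$. The same construction applies to negative indices when the limiting quotients are bounded.

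(a) Suppose the assertion fails. Then there are segments with $r\to0$ and indices $i<k$ such that $p_i\ge\eta$ and $p_k\to0$. Mark the last such $i$ before $k$. In the limit $Pz_0\ne0$, and so $Pz_n\neq0$ for every $n$, because all $s_n$ exceed $1$. It follows that $k-i\to\infty$. The limit orbit then has $\|Pz_n\|/\|z_n\|\le\eta$ for all $n\ge1$, contrary to Lemma 4(a).

(b) Suppose the assertion fails along segments with $r\to0$, and mark $k$. For each fixed $n\le0$ we have $\nu_n/\nu_0\to1$. Hence the limit orbit is defined on $(-\infty,0]$, with $1/C\le\|z_n\|\le C$ and $\|Pz_n\|\ge\eta/C$. Along a further subsequence, (2.1) and (2.6) give (4.1) with $\hat\nu=2\lambda(y)\lim\nu_0/\gamma_0^2$. By Lemma 4(b), $p_0\to1$, a contradiction. □

**Theorem 3.** *Suppose that **A1–A3** hold and that the positive eigenvalues $\lambda_1>\lambda_2>\cdots$ are branches. Let the run settle on $S$.*

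*(a) There is exactly one $j$ such that $p_k\to1$ for the branch $\lambda_j$.*

*(b) Suppose also that $\sum\nu_k=\infty$ and that $R$ satisfies (2.2). Then every cluster point is a critical point of $\mathrm e^{-2\psi}\lambda_j$ on $S$. If these critical points are isolated, then $\{x_k\}$ converges.*

*Proof.* (a) Let $j$ be the least index whose branch has $\limsup p_k>0$. By Theorem 1, suitable tails of the run satisfy (4.2) with a fixed $C$ and arbitrarily small $r$. Lemma 5(a) gives $\liminf p_k>0$, and Lemma 5(b) then gives $p_k\to1$.

(b) Take $u=\log(\mathrm e^{-2\psi}\lambda_j)$. By (2.3) and (3.7),

$$u_{k+1}-u_k=-\tfrac14h_k\big(\|\nabla_Su(y_k)\|^2+o(1)\big).$$

If $\liminf u_k<\limsup u_k$, Sard's theorem provides a regular value of $u$ between them. The sequence crosses this value upwards infinitely often, which the last formula forbids. Hence $u_k$ converges.

Suppose that a cluster point $y$ is not critical. Choose a ball around $y$ on which $\|\nabla_Su\|$ is bounded below. For large $k$, the value $u_k$ decreases by a fixed multiple of $h_k$ while $y_k$ is in the ball. Since $\sum h_k=\infty$, the sequence leaves the ball after every visit. By (3.6), each passage from the concentric ball of half the radius to the outside lowers $u_k$ by a fixed amount. This contradicts convergence.

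Finally, the cluster set is connected because $\|x_{k+1}-x_k\|\to0$. □

## 5. Selection of the limit

Indices $j>1$ do occur, for example when a symmetry keeps the top component equal to zero. We now show that $j=1$ is the usual case. From here on $\lambda_1$ is a regular branch, $p_k$ refers to $\lambda_1$, and $V=V_{\lambda_1}$. Nothing is assumed about the other eigenvalues.

Call the pair $(x_0,\alpha_0)$ *good* if the monotone run ($\nu_k\equiv0$) is infinite, converges to a point $\bar y\in S$, and has $\limsup p_k>0$.

**Lemma 6.** *Let $y\in S$, $\alpha_0>2/\lambda_1(y)$ and $\eta\in(0,1)$. Every $x_0\notin S$ that is close enough to $y$ and has $p_0\ge\eta$ gives a good pair, and $\bar y\to y$ as $x_0\to y$. In particular, the good starting points have Lebesgue density one at $y$.*

*Proof.* Let $x_0\to y$. Over any fixed number of iterations, all trial steps have length $O(\gamma_0)$. By (2.6), such a trial is rejected if its step-size exceeds $4/m$. Hence the number of initial iterations without backtracking is bounded.

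In these iterations $\|I-\tau_kH_y\|=\tau_k\lambda_1(y)-1$. So (2.5) gives $\gamma_{k+1}>0$ and $p_{k+1}\ge p_k-o(1)$. The first backtracking index $a$ therefore has $\tau_a\le4/m$ and $p_a\ge\eta/2$.

Apply Lemma 2 over a compact neighborhood $K$ of $y$. By Lemma 1(a), $\gamma_k$ decays geometrically. By (3.6), $y_k$ stays in $K$ and converges to a point $y+o(1)$. Lemma 5(a) gives $\liminf p_k>0$.

For the last assertion, (2.4) shows that the upper density at $y$ of the set $\{p_0<\eta\}$ tends to zero with $\eta$. □

Fix a good pair and a non-increasing sequence $\{\bar\nu_k\}$ satisfying **A2**. We run Algorithm 1 with $\nu_k=\varepsilon\bar\nu_k$, and put $k_\varepsilon=2\lceil\varepsilon^{-1/2}\rceil$.

**Lemma 7.** *Let $K$ be a compact neighborhood of $\bar y$ in $S$. There is $C$ such that the following holds for each $\beta>0$ and all small $\varepsilon>0$. We have $\|y_{k_\varepsilon}-\bar y\|\le\beta$. From $k_\varepsilon$ on, as long as $y_k$ remains in $K$, the run continues within an $r_1$-segment, and*

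$$\tau_k\le C,\qquad \nu_k/C\le\gamma_k^2\le C\nu_k,\qquad p_k\ge1-\beta .$$

*If $y_k$ never leaves $K$, then the run settles and $p_k\to1$.*

*Proof.* In the monotone run, $c\tau_k\gamma_k^2\le f_k=O(\gamma_k^2)$ for large $k$. Its step-sizes are thus bounded, so it settles and has infinitely many backtracking indices.

Choose $C\ge B$ above these step-sizes, and so large that $f_k\le(C_\nu+1)\nu_k$ implies $\gamma_k^2\le C\nu_k$. Fix $\eta\in(0,\frac12]$ below $\limsup p_k$. Take $\eta'\le\frac12$ from Lemma 5(a). Then take $r$ small enough for Lemma 5(a), and for Lemma 5(b) with $\eta'$ and $\beta$.

Choose a late backtracking index $a$ of the monotone run, and an index $i\ge a$ with $p_i\ge\eta$. Only finitely many trials are rejected up to iteration $i$, each by a strict inequality. For small $\varepsilon$ the two runs therefore agree through iteration $i$, and $\nu_a\le\gamma_a^2$. If $a$ is late enough, Lemma 2 applies. Lemma 5(a) then gives $p_k\ge\eta'$ for $k\ge i$, until $y_k$ leaves $K$.

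By (3.4) and (3.6), $y_k$ moves by $O(f_a+\varepsilon k_\varepsilon)$ between $a$ and $k_\varepsilon$. For late $a$ and small $\varepsilon$, it thus stays in $K$ and within $\beta$ of $\bar y$.

The quotient $(1-1/B)^k/\bar\nu_k$ decays geometrically. For small $\varepsilon$, the first term of (3.4) is therefore at most $\nu_k$ for all $k\ge k_\varepsilon/2$. Hence $\gamma_k^2\le C\nu_k$ for these $k$, and Lemma 5(b) gives $p_k\ge1-\beta$ for $k\ge k_\varepsilon$.

If $y_k$ never leaves $K$, the run settles. Applying Lemma 5(b) to its tails gives $p_k\to1$. □

**Theorem 4.** *Suppose that **A1** and **A3** hold and that $\lambda_1$ is a regular branch. Start from a good pair with monotone limit $\bar y$, and let $\nu_k=\varepsilon\bar\nu_k$ as above.*

*(a) If $\sum\bar\nu_k<\infty$, then $\{x_k\}$ converges for all small $\varepsilon$, and its limit tends to $\bar y$ as $\varepsilon\to0$.*

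*(b) Let $\sum\bar\nu_k=\infty$. Suppose that $u\ge0$ is smooth on $S$, that $\ell>u(\bar y)$, that $\{u\le\ell\}$ is compact, and that $\langle\nabla_Su,V\rangle<0$ on $\{0<u\le\ell\}$. Then, for all small $\varepsilon>0$, the run settles and $u(y_k)\to0$.*

*(c) Let $\sum\bar\nu_k=\infty$, and let $\bar y$ lie in the basin of an asymptotically stable equilibrium $y_*$ of $V$. Then $x_k\to y_*$ for all small $\varepsilon>0$.*

*Proof.* (a) By Lemma 7 and (3.6), the total motion of $y_k$ after $k_\varepsilon$ is $O(\varepsilon\sum\bar\nu_k)$. Since $\beta$ is arbitrary, (a) follows.

(b) Apply Lemma 7 with $K=\{u\le\ell\}$, and choose $u(\bar y)<\ell_1<\ell_2<\ell$. For small $\beta$ and $\varepsilon$, (3.7) gives $u_{k+1}<u_k$ whenever $k\ge k_\varepsilon$ and $\ell_1\le u(y_k)\le\ell$. Both $u_{k+1}-u_k$ and $u_k-u(y_k)$ are $O(\varepsilon)$. By induction, $u_k\le\ell_2$ and $y_k\in K$ for all $k\ge k_\varepsilon$. Hence the run settles and $p_k\to1$.

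Now fix $\ell'\in(0,\ell)$. There is $\kappa>0$ such that, for large $k$, we have $u_{k+1}-u_k\le-\kappa h_k$ whenever $u(y_k)\ge\ell'$. Since $\sum h_k=\infty$, we have $u(y_k)<\ell'$ infinitely often. Since the increments tend to zero, $\limsup u_k\le\ell'$. Let $\ell'\to0$.

(c) We use the converse Lyapunov theorem [18, 19]. On the basin of an asymptotically stable equilibrium $y_*$ of a smooth field $V$, there is a smooth proper function $u\ge0$ that vanishes only at $y_*$ and satisfies $du(V)<0$ elsewhere. Replace $S$ by this basin and apply (b). □

For a second-order retraction, every non-degenerate local minimizer of $\lambda_1$ on $S$ is such an equilibrium. The limit in (c) is then exactly this locally flattest minimizer, however small $\varepsilon>0$ is.

## 6. The role of the retraction

Given a vector field $Z$ on $M$, the retraction $R_x(v)=\exp_x(v+\|v\|^2Z(x))$ has $V=Z^{\tan}-\frac14\nabla_S\log\lambda_1$. On a compact $S$, every smooth vector field is therefore the drift of some retraction. The next theorem identifies the retractions that always produce a gradient field.

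**Theorem 5.** *Let $\dim M\ge2$. The following are equivalent.*

*(i) $R$ is conformally second order.*

*(ii) For every pair $(F,S)$ satisfying **A1** and every simple branch $\lambda$, the field $V_\lambda$ is a gradient field on $S$.*

*If they fail, there is a smooth $F$ whose global minimizers form a circle $S$ satisfying **A1**, with $\lambda_1$ simple, and which has the following property. Under **A3**, for every good pair, every non-summable $\{\bar\nu_k\}$ as in Section 5 and all small $\varepsilon>0$, each point of $S$ is a cluster point of $\{x_k\}$.*

*Proof.* By (2.3), (i) implies (ii). For an oriented embedded circle $\Gamma$ with unit tangent $t$ and a smooth normal line field $\pm e$, $\|e\|=1$, put

$$\vartheta(t,e)=\langle A(e),t\rangle,\qquad \mathcal I(\Gamma,e)=\int_\Gamma\vartheta(t,e)\,ds .$$

The sign of $e$ is irrelevant, and every embedded circle carries such a line field. We show that (i) holds if all these integrals vanish, and that otherwise (ii) fails and the stated function exists.

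*Case 1: all the integrals vanish.* We first show that $\vartheta(t,e)$ does not depend on the unit vector $e\perp t$. This is clear in dimension two.

In higher dimension, take a small circle through the given point with tangent $t$, and a normal field with value $e$ there. Let $e'$ be another unit normal. The unit normal sphere is connected. In a trivialization of the normal bundle, we can therefore change the field on an arc of length $\rho$ around the point so that it equals $e'$ except on subarcs of total length $\rho^2$. The integral changes by $\rho\,(\vartheta(t,e')-\vartheta(t,e))+O(\rho^2)$. Hence $\vartheta(t,e')=\vartheta(t,e)$.

Define $\omega_x(w)=\|w\|\,\vartheta(w/\|w\|,e)$, with $\omega_x(0)=0$. This function is continuous, and it is odd and homogeneous of degree one in $w$. Its integral vanishes on embedded circles. By rounding corners, it also vanishes on $\exp_x(\rho\Delta)$ for small $\rho$, where $\Delta\subset T_xM$ is a non-degenerate triangle with sides $w$, $w'$ and $-w-w'$. Dividing by $\rho$ and letting $\rho\to0$ gives $\omega_x(w+w')=\omega_x(w)+\omega_x(w')$.

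Thus $\omega$ is a one-form, and evaluating it on local orthonormal frames shows that it is smooth. It is closed, by Stokes' theorem on small discs. Its periods vanish, because embedded circles generate $H_1(M;\mathbb Z)$. So $\omega=d\psi$ for some $\psi$. Then $\langle A(e)-\nabla\psi,t\rangle=0$ for all orthonormal $e$ and $t$, which is (2.2).

*Case 2: $\mathcal I(S,e)\ne0$ for some circle $S$.* Orient $S$ so that the mean $\bar\vartheta$ of $\vartheta(t,e)$ is positive. The equation $\frac{d}{ds}\log\lambda=2(\vartheta-\bar\vartheta)$ has a smooth periodic solution $\lambda>0$. Near $S$, define

$$F(\exp_y\xi)=\tfrac14\lambda(y)\big(\|\xi\|^2+\langle\xi,e(y)\rangle^2\big),$$

and extend $F$ by a cutoff so that it is positive off $S$. Its largest Hessian eigenvalue on $S$ is $\lambda$, which is simple with eigenvector $e$. By (1.2), $V=\frac12\bar\vartheta\,t$. This field has no zero, so it is not a gradient.

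By Lemma 7 with $K=S$, the runs in question settle and have $p_k\to1$. Suppose that some point of $S$ is not a cluster point. Then $y_k$ eventually avoids an arc around it. Choose $u\in C^\infty(S)$ equal to an arclength coordinate off this arc. By (3.7), $u_{k+1}-u_k\ge\bar\vartheta h_k/4$ for large $k$. This is impossible, since $u_k$ is bounded and $\sum h_k=\infty$. □

The effect appears for a standard retraction. Let $M=\{X\in\mathbb R^{n\times p}:X^\top X=I\}$, with $2\le p<n$ and the Euclidean metric. The QR retraction sends $(X,Z)$ to the orthonormal factor of $X+Z$, the triangular factor having positive diagonal.

**Corollary 1.** *(a) The QR retraction is not conformally second order, so the last assertion of Theorem 5 applies to it.*

*(b) Let $F(X)=\frac12\operatorname{tr}(X^\top WX)$, where $W$ is symmetric with eigenvalues $\theta_1\le\dots\le\theta_n$ and orthonormal eigenvectors $w_1,\dots,w_n$. Assume $\theta_1<\theta_2$, $\theta_p<\theta_{p+1}$ and $\theta_{n-1}<\theta_n$. In the setting of Theorem 4, use the QR retraction, and suppose that the first column of the monotone limit is not orthogonal to $w_1$. If $\sum\bar\nu_k=\infty$, then for all small $\varepsilon>0$ the first column of $X_k$ converges to $w_1$ or to $-w_1$.*

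*Proof.* (a) Let $e=w\zeta^\top$, where $w$ and $\zeta$ are unit vectors and $X^\top w=0$. Write $\zeta\zeta^\top=\Lambda+\Upsilon+\Upsilon^\top$, with $\Lambda$ diagonal and $\Upsilon$ strictly upper triangular. The triangular factor of $X+te$ is $I+t^2(\frac12\Lambda+\Upsilon)+O(t^4)$. The retraction curve thus has second derivative $-X(\Lambda+2\Upsilon)$ at $t=0$. Projecting onto $T_XM$ gives

$$A_X(e)=-X(\Upsilon-\Upsilon^\top).$$

Under (2.2), the component of $A_X(e)$ in $\{X\Omega:\Omega^\top=-\Omega\}$ would not depend on $\zeta$. But it vanishes for $\zeta=(1,0,\dots,0)$ and not for $\zeta=(1,1,0,\dots,0)/\sqrt2$.

(b) The set $S$ consists of the orthonormal bases of $\operatorname{span}(w_1,\dots,w_p)$. The normal eigenvectors of the Hessian are $w_j(X^\top w_i)^\top$ for $i\le p<j$, with eigenvalues $\theta_j-\theta_i$. Hence **A1** holds, and $\lambda_1=\theta_n-\theta_1$ is simple and constant.

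With $\zeta=X^\top w_1$ we obtain $V=-\frac12X(\Upsilon-\Upsilon^\top)$. Along this field, $\dot\zeta=\frac12(\Upsilon-\Upsilon^\top)\zeta$, and so

$$\dot\zeta_1=\tfrac12\zeta_1(1-\zeta_1^2).$$

Apply Theorem 4(b) with $u=1-\zeta_1^2$ and $u(\bar y)<\ell<1$. It gives $\zeta_1^2\to1$, and the sign stabilizes because the steps tend to zero. □

The cost function in (b) is invariant under rotations of the basis, yet the method extracts an individual eigenvector. The polar retraction is of second order [14], and for it the field $V$ of this problem vanishes.

## 7. Conclusions

Near a non-degenerate manifold of minimizers, the line search keeps the optimality gap at the order of $\nu_k$, and the iterates drift along the manifold for a total time of order $\sum\nu_k$. Summability therefore separates a small perturbation of the monotone limit from the selection of an attractor of (1.2). Conformally second-order retractions are exactly those for which this drift is always a gradient field.

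The results are limited to steepest descent directions. Theorems 1 and 2 cover all $\delta$ and $c$ at non-resonant points, but the alignment proof needs $(1-c)\delta>1/\sqrt2$, and we do not know the best constant. We have not treated eigenvalue crossings. We proved that good starting points have density one at $S$ when $\alpha_0>2/\lambda_1$; whether almost every nearby point is good remains open.
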